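# Size and certifiability of the exact round-off bound of the fixed-point proximal gradient method

Claude

*Autonomous unpublished manuscript*

**Abstract.** Certificates for the proximal gradient method in fixed-point arithmetic rest on a bound on the round-off error of the gradient that holds at every representable point. The standard bound charges each product its largest possible error, and formal verification has been proposed to replace it by the exact worst case. This article determines how much there is to gain and when the gain can be certified efficiently. For a typical dense Hessian of dimension $n$ with $q$ fractional bits, we find the exact worst case up to a factor $1+o(1)$. The standard bound is tight when $q\gg n$. When $q\ll n$, it is too large by a factor of $2$ under truncation and by a factor of order $\sqrt{n/q}$ under rounding to nearest. We give a procedure that is always sound and certifies an improvement in polynomial time when $q=O(\log n\log\log n)$. If learning with errors is exponentially hard, this range is optimal: beyond it, no polynomial-time procedure improves the standard bound by any fixed percentage.

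## 1. Introduction

Embedded model predictive control (MPC) often solves a box-constrained quadratic programming (QP) problem at each sampling instant, using a first-order method on fixed-point hardware. In safety-critical applications the accuracy of the result must be guaranteed in advance. For the proximal gradient method (PGM), the guarantee is governed by the largest round-off error $\Omega$ that one gradient evaluation can commit.

The usual way to bound this error is to add up the largest possible errors of all the products, as in Jerez et al. (2014) and Patrinos et al. (2015). This *standard bound* costs nothing to compute, but it presumes that a single input can make all the products round badly at once.

Probabilistic analyses, such as those of Higham and Mary (2019) and Fang and Chen (2024) for floating-point arithmetic, account for cancellation and give smaller estimates. They treat the errors or the input as random, so their estimates do not hold for all inputs simultaneously.

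Krupa et al. (2023) compute $\Omega$ to arbitrary accuracy with the SAT-based technique of Simić et al. (2022) and build a certificate for the PGM on it. Their solver ranges over all the bits of the iterate, and their case study has four variables. This raises two questions. *How far below the standard bound does the exact $\Omega$ lie in larger problems? Can any efficient procedure certify the difference?*

Related problems are known to be hard on specially constructed instances. Examples are simultaneous Diophantine approximation (Lagarias, 1985) and reachability in rounded linear systems (Baier et al., 2020). Such results leave open that a verifier performs well on nearly every Hessian.

In this article we answer both questions for dense Hessians with random fractional bits. The Hessian is random, but the error is always maximized over all inputs. The main results are:

*(i)* An asymptotic formula for the exact worst-case error, valid for every ratio between precision and dimension (Theorem 1).

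*(ii)* A sound polynomial-time certification procedure for $q=O(\log n\log\log n)$. It is asymptotically exact under truncation and gains an unbounded factor under rounding to nearest (Theorem 2). At this precision even one variable can take superpolynomially many values.

*(iii)* A matching impossibility result, conditional on the hardness of learning with errors (LWE). It holds near every Hessian, once its last bits are randomized (Theorem 3), and it also limits certificates on the final accuracy of the PGM (Corollary 2).

We know of no earlier results of these kinds for round-off bounds, but the proofs use established ideas. Theorem 1 compares each column with the random energy model of Derrida (1981), and combines second moments with concentration as in Frieze (1990). Theorem 2 turns the elimination scheme of Blum et al. (2003), with the sample amplification of Lyubashevsky (2005), into a sound certificate. It does so through a spectral test in the spirit of Rozenman and Vadhan (2005). Theorem 3 rests on the fact that one-dimensional modular problems can encode lattice problems (Regev, 2004; Brakerski et al., 2013). Undetectable planting has been used to rule out certification in other settings by Bandeira et al. (2020) and Goldwasser et al. (2022).

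**Notation:** $\|\cdot\|$ is the Euclidean or spectral norm, and $\mathbf 1$ is the vector of ones. For a fractional precision $q\ge1$ we set $M\doteq2^q$ and $\mathbb F\doteq2^{-q}\mathbb Z$. We write $\mathbb Z_N$ for the integers modulo $N$, and $a\ll b$ for $a/b\to0$. An event holds *with high probability* (w.h.p.) if its probability tends to $1$ as $n\to\infty$.

## 2. Proximal gradient method in fixed-point arithmetic

Consider the problem
$$\min_{x\in\mathcal X}\ f(x)\doteq\tfrac12x^\top Qx+c^\top x,$$
where $Q\in\mathbb F^{n\times n}$ is symmetric with extreme eigenvalues $0<\sigma\le L$, $c\in\mathbb F^n$, and $\mathcal X\supseteq[-2,2]^n$ is a box with vertices in $\mathbb F^n$. Let $x^*$ be its solution. We assume that there are enough integer bits to avoid overflow.

Let $[z]$ be the rounding of $z$ to an integer in one of two modes:

- **(T)** two's complement truncation, $[z]=\lfloor z\rfloor$, for which we set $\mu\doteq1/2$;
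- **(N)** rounding to nearest with ties to even, for which we set $\mu\doteq0$.

The residual $\psi(z)\doteq z-[z]$ has period $2$ and takes values in $[\mu-\frac12,\mu+\frac12]$. In mode (N) it is an odd function.

Given a step size $\rho\in\mathbb F$ with $0<\rho\le1/L$, the PGM sets $\hat x^{k+1}$ to the projection of $\hat x^k-\hat g_\rho(\hat x^k)$ onto $\mathcal X$. Here $\hat g_\rho$ evaluates $\rho(Q\hat x+c)$ with each product rounded separately. With $t\doteq M\hat x\in\mathbb Z^n$,
$$\hat g_\rho(\hat x)_i=2^{-q}\Big[\rho\Big(\sum_j[Q_{ij}t_j]+Mc_i\Big)\Big].$$

**Definition 1.** The *exact error-bound* $\Omega$ is the supremum of $\|\rho\nabla f(\hat x)-\hat g_\rho(\hat x)\|$ over $\hat x\in\mathcal X\cap\mathbb F^n$ and $c\in\mathbb F^n$. The *final accuracy* $\Delta$ is the supremum of $\limsup_k\|\hat x^k-x^*\|$ over $\hat x^0\in\mathcal X\cap\mathbb F^n$ and $c\in\mathbb F^n$.

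Both are controlled by the error of the matrix-vector product. For any symmetric $Q\in\mathbb F^{n\times n}$, $s\in\mathbb Z$ and $t\in\mathbb Z^n$, define
$$v_j(s)\doteq\big(\psi(Q_{ij}s)\big)_{i=1}^n,\qquad e(t)\doteq\sum_{j=1}^nv_j(t_j),\qquad E(Q)\doteq\max_{t\in\mathbb Z^n}\|e(t)\|.$$
The vector $v_j(s)$ depends only on $s$ modulo $2M$. The standard bound is
$$E(Q)\le\bar E\doteq(\mu+\tfrac12)\,n^{3/2}.$$

**Lemma 1.** *The following hold:*

*(i)* $|2^q\Omega-\rho E(Q)|\le\sqrt n$.

*(ii)* $\min\{1,\,2^{-q}E(Q)/L\}\le\Delta\le\Omega/(\rho\sigma)$.

*Proof.* We have $2^q(\rho\nabla f(\hat x)-\hat g_\rho(\hat x))=\rho e(t)+e'$, where $e'$ is the residual of the outer rounding and $\|e'\|\le\sqrt n$. Every residue of $t$ modulo $2M$ occurs for some $\hat x\in[-1,1]^n$. This proves *(i)*.

The upper bound in *(ii)* follows from the usual contraction estimate $\|\hat x^{k+1}-x^*\|\le(1-\rho\sigma)\|\hat x^k-x^*\|+\Omega$.

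For the lower bound, take $\hat x\in[-1,1]^n$ with $\|e(t)\|=E(Q)$, and let $c_i=-2^{-q}\sum_j[Q_{ij}t_j]$. Then $\hat g_\rho(\hat x)=0$, so the PGM started at $\hat x$ stays there, while $\nabla f(\hat x)=2^{-q}e(t)$. If $\|\hat x-x^*\|<1$, then $x^*$ is interior to $\mathcal X$ and $\nabla f(x^*)=0$. Hence $2^{-q}E(Q)=\|Q(\hat x-x^*)\|\le L\|\hat x-x^*\|$. ∎

## 3. Exact error-bound of a typical problem

**Definition 2.** Let $Q^0\in\mathbb F^{n\times n}$ be any symmetric matrix and let $1\le r\le q$ be an integer. A *level-$r$ perturbation* of $Q^0$ is $Q=Q^0+U$, where $U$ is symmetric and its entries $U_{ij}$, $i\le j$, are independent and uniform on $\mathbb F\cap[-2^{r-q},2^{r-q})$. We call $Q$ *typical* if $r=q$.

For typical $Q$, the integers $MQ_{ij}$, $i\le j$, are independent and uniform modulo $2M$, whatever $Q^0$ is. The model includes Hessians whose condition number tends to $1$ (see Corollary 2).

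Let $X$ be uniform on $[-\frac12,\frac12]$, and define
$$\Lambda(\lambda)\doteq\ln\mathbb Ee^{\lambda X}=\ln\frac{\sinh(\lambda/2)}{\lambda/2},\qquad\theta(\beta)\doteq\min_{\lambda>0}\frac{\beta+\Lambda(\lambda)}{\lambda}\quad(\beta>0).\tag{1}$$
The minimizer solves $\lambda\Lambda'(\lambda)-\Lambda(\lambda)=\beta$, and then $\theta(\beta)=\Lambda'(\lambda)$. The function $\theta$ increases from $0$ to $\frac12$, with $\theta(\beta)\sim\sqrt{\beta/6}$ as $\beta\to0$.

**Theorem 1.** *Let $Q$ be typical, let $n,q\to\infty$ at arbitrary relative rates, and set $\beta\doteq q\ln2/n$. In both rounding modes,*
$$\frac{E(Q)}{(\mu+\theta(\beta))\,n^{3/2}}\to1\quad\text{in probability}.$$
*In particular, w.h.p.:*

*(i) If $q\gg n$, then $E(Q)=(1-o(1))\bar E$.*

*(ii) If $q\ll n$, then $E(Q)=(\frac12+o(1))\bar E$ in mode (T), and $E(Q)=(1+o(1))\,n\sqrt{q\ln2/6}$ in mode (N).*

*Proof.* See Appendix A.

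The idea is that each coordinate of the iterate has about $q$ bits with which to steer $n$ residuals. Once $n$ exceeds $q$, the residuals cannot all be made extreme. Under truncation their common bias remains, so exact verification asymptotically gains at most one bit. Under rounding to nearest it gains $\frac12\log_2(n/q)+O(1)$ bits.

**Remark 1.** The rule for ties matters. If ties are rounded upward, the input $t=(M/2)\mathbf 1$ gives residual $-\frac12$ in about half of the products and $0$ in the others. Then $E(Q)\ge(\frac14-o(1))n^{3/2}$ w.h.p., and the unbounded gain is lost.

## 4. Certifying the error-bound

Theorem 1 says that most Hessians have a small error-bound when $q\ll n$. A formal certificate must establish this for the Hessian at hand.

**Definition 3.** A *certifier* is an algorithm, possibly randomized, that receives $q$ and a symmetric $Q\in\mathbb F^{n\times n}$ and returns a number $\mathcal C(Q)\ge E(Q)$. The inequality must hold for every input and every outcome of the random choices.

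A procedure that accepts only positive definite matrices becomes a certifier by returning $\bar E$ on the others. By Lemma 1, a procedure that proves $\Omega\le\Omega'$ yields the certifier $(2^q\Omega'+\sqrt n)/\rho$. Throughout this section, $q$ and the bit length of $Q^0$ are bounded by a polynomial in $n$.

### 4.1. Certification at low precision

We first observe that it is unnecessary to search over all the bits of the iterate. The argument is Maurey's sampling method (Pisier, 1981).

**Lemma 2.** *For every $Q$ and every integer $m\ge1$, a number $V$ with $V\le E(Q)^2\le V+n^3/(4m)$ can be computed deterministically in time $(2nM)^{m+1}\,\mathrm{poly}(n,m)$.*

*Proof.* For $y\in\mathbb R^n$ let
$$\Phi(y)\doteq2\sum_j\max_{s}\langle y,v_j(s)\rangle-\|y\|^2=\max_t\big(\|e(t)\|^2-\|e(t)-y\|^2\big)\le E(Q)^2.$$
Let $V$ be the largest value of $\Phi$ over the at most $(2nM)^m$ vectors $y=\frac nm\sum_{a=1}^mv_{j_a}(s_a)$. Suppose that $t$ attains $E(Q)$. Choose the $j_a$ independently and uniformly, and set $s_a=t_{j_a}$. Then $\mathbb Ey=e(t)$, and each coordinate of $y$ has variance at most $n^2/(4m)$. Thus some choice has $\|e(t)-y\|^2\le n^3/(4m)$. ∎

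For fixed $m$, this takes polynomial time when $q=O(\log n)$. To go further we must avoid enumerating the values of even one coordinate.

For a list $\mathcal L$ of elements of a finite abelian group and a character $\chi$, let $\widehat{\mathcal L}(\chi)$ be the average of $\chi$ over the list. The *bias* of $\mathcal L$ is the largest $|\widehat{\mathcal L}(\chi)|$ over the nontrivial characters. For $j\ne l$, consider the list
$$\mathcal S_{jl}\doteq\big((MQ_{ij},MQ_{il})\big)_{i\notin\{j,l\}}\quad\text{in}\quad G\doteq\mathbb Z_{2M}^2.$$

**Lemma 3.** *If every $\mathcal S_{jl}$ has bias at most $\delta$, then $E(Q)^2\le n^3(\mu^2+16q^2\delta+3/n)$.*

*Proof.* Let $g(a)\doteq\psi(a/M)$ on $\mathbb Z_{2M}$. Its increments $g(a+1)-g(a)$ are at most $1/M$ and sum to zero, so its total variation is at most $4$. Summation by parts shows that its Fourier coefficients satisfy $|\hat g(h)|\le1/|h|$ for $0<|h|\le M$. Hence $\sum_h|\hat g(h)|\le\frac12+2(1+\ln M)\le4q$.

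Fix integers $s,s'$ and expand $(a,a')\mapsto g(as)g(a's')$ in characters of $G$. Its averages over $\mathcal S_{jl}$ and over $G$ differ by at most $16q^2\delta$. The average over $G$ is a product of two means. Each lies in $[0,\frac12]$ in mode (T) and vanishes in mode (N). Allowing for the two omitted rows,
$$\langle v_j(s),v_l(s')\rangle\le n(\mu^2+16q^2\delta)+2.$$
The claim follows by summing over $j\ne l$ and using $\|v_j(s)\|^2\le n$. ∎

It remains to certify small bias without inspecting all $4M^2$ characters. For large $n$, set
$$K\doteq\lfloor\tfrac14\log_2\log_2n\rfloor,\quad b\doteq\lceil(q+1)/K\rceil,\quad B\doteq4^b,\quad\eta\doteq2^{-\lceil\sqrt{\log_2n}\rceil},\quad D\doteq\eta^{-3}.$$
Let $m$ be the least integer for which $\gamma\doteq n^{-m/3}\le1/(4nB^2)$. The subgroups $G_k\doteq2^{kb}G$ decrease from $G_0=G$ to $G_K=\{0\}$, and the index $B_k$ of $G_{k+1}$ in $G_k$ is at most $B$.

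> **Algorithm 1.** Test for the bias of a list $\mathcal S$ in $G$
>
> 1. Let $\mathcal L_0$ list the sums of all ordered $m$-tuples of entries of $\mathcal S$, with repetition allowed.
> 2. For $k=0,\dots,K-1$, write $\mathcal L_k=(a_u)_u$ and perform Steps 3–6.
> 3. Split $\mathcal L_k$ into $B_k$ buckets, one for each coset of $G_{k+1}$ in $G_k$. Return `FAIL` unless the fraction $p_C$ of entries in each bucket $C$ satisfies $|p_C-1/B_k|\le\eta/B_k$.
> 4. For each index $u$, draw $D$ partners $u'$ independently and uniformly from the bucket of $u$. Let $W_{uu'}$ be the number of times that $u$ draws $u'$, divided by $D$. Let $J\doteq\mathbb EW$ be the matrix that averages over each bucket.
> 5. Return `FAIL` unless $\|W-J\|\le\eta$.
> 6. Let $\mathcal L_{k+1}$ list the differences $a_{u'}-a_u\in G_{k+1}$, one for each draw.
> 7. If no test has failed, return `PASS`.

Step 5 is performed exactly, by testing whether the rational matrix $\eta^2I-(W-J)^\top(W-J)$ is positive semidefinite.

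**Theorem 2.** *Let $q=O(\log n\log\log n)$ and $\delta\doteq2^{\,1-(\log_2n)^{1/4}/m}$. Algorithm 1 runs in polynomial time on lists of length $n-2$, and:*

*(i) Whenever it returns `PASS`, its input has bias at most $\delta$.*

*(ii) For typical $Q$, it returns `PASS` on all the lists $\mathcal S_{jl}$ w.h.p.*

*Consequently, there is a polynomial-time certifier with $\mathcal C(Q)\le(\mu+o(1))n^{3/2}$ w.h.p. for typical $Q$.*

*Proof.* See Appendix A.

By Theorem 1, this certifier is asymptotically exact in mode (T) when $q\to\infty$. In mode (N) it returns $o(\bar E)$.

### 4.2. Impossibility of certification at higher precision

The leading discarded digit of a fixed-point product is, up to a carry, a modular inner product of the digits of its factors. A hidden linear relation among the digits of $Q$ can therefore make all the products round badly on one input.

**Lemma 4.** *Let $P$ be a power of two with $P^{d+1}\le M$. Let $z=(z_0,\dots,z_{d-1})\in\mathbb Z^d$, and let $\kappa\le P/2$ be a positive integer. For each $(i,j)$ write $MQ_{ij}\equiv\sum_{l=0}^dw_lP^l\pmod{P^{d+1}}$, with digits $0\le w_l<P$ that depend on $(i,j)$. Suppose that*
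$$w_d\equiv\sum_{l<d}z_lw_l+\xi_{ij}+(\mu+\tfrac12)P-\kappa\pmod P,\tag{2}$$
*where the integers $\xi_{ij}$ satisfy $|\xi_{ij}|+\|z\|_1+1\le\kappa$. Then $E(Q)\ge(1-4\kappa/P)\bar E$.*

*Proof.* Set every $t_j$ equal to the integer $M\big(P^{-d-1}-\sum_{l<d}z_lP^{-l-1}\big)$. For $0\le l\le d$ we have $MQ_{ij}P^{-l-1}\equiv(w_l+\zeta_l)/P\pmod1$, where $\zeta_l\doteq\sum_{h<l}w_hP^{h-l}\in[0,1)$. By (2),
$$Q_{ij}t_j\equiv\mu+\frac12+\frac1P\Big(-\kappa+\xi_{ij}+\zeta_d-\sum_{l<d}z_l\zeta_l\Big)\pmod1.$$
The right-hand side lies in $(\mu+\frac12-2\kappa/P,\ \mu+\frac12)$. This interval is contained in $(\mu-\frac12,\mu+\frac12)$, so the right-hand side equals $\psi(Q_{ij}t_j)$. All $n^2$ residuals thus exceed $(1-4\kappa/P)(\mu+\frac12)$, and the claim follows from $E(Q)\ge\langle\mathbf 1,e(t)\rangle/\sqrt n$. ∎

Relation (2) is an instance of LWE (Regev, 2009). For a dimension $d$, let $P$ be the power of two in $[d^3,2d^3)$. Let $\mathcal N_d$ be the centered Gaussian of variance $d$, rounded to the nearest integer. Draw a secret $z\in\mathbb Z^d$ with independent $\mathcal N_d$ entries. *LWE samples* are pairs $(a,\langle a,z\rangle+\xi\bmod P)$, where $a$ is uniform in $\mathbb Z_P^d$ and $\xi\sim\mathcal N_d$, both drawn afresh for each sample.

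**Assumption 1.** Every family of randomized circuits of size $2^{o(d)}$ has advantage $o(1)$ in distinguishing a list of LWE samples from a list of independent uniform elements of $\mathbb Z_P^{d+1}$.

This is the exponential hardness assumption for LWE with polynomial modulus, in the short-secret form of Applebaum et al. (2009). The attacks analyzed by Herold et al. (2018) take time at least $2^{\Omega(d)}$ for such parameters.

**Theorem 3.** *Let Assumption 1 hold. Let $Q$ be a level-$r$ perturbation of an arbitrary $Q^0$, where $r\gg\log n\log\log n$ along some sequence of dimensions. Then, along that sequence, every polynomial-time certifier satisfies*
$$\Pr\big[\mathcal C(Q)\le(1-\epsilon)\bar E\big]\to0\quad\text{for every }\epsilon>0.$$

*Proof.* Let $d\doteq\lfloor r/(4\log_2r)\rfloor$ and $\kappa\doteq3d^2$. For large $n$ we have $P^{d+1}\le2^r\le M$ and $\kappa\le P/2$. The hypothesis on $r$ gives $\log n=o(d)$.

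Given $n(n+1)/2$ elements of $\mathbb Z_P^{d+1}$, assign one to each pair $i\le j$. Add $(\mu+\frac12)P-\kappa$ to its last coordinate modulo $P$, and read the result as digits $w_0,\dots,w_d$. Choose $U_{ij}$ uniformly among the values allowed by Definition 2 for which
$$M(Q^0_{ij}+U_{ij})\equiv\sum_{l=0}^dw_lP^l\pmod{P^{d+1}}.$$
Each residue is produced by exactly $2^{r+1}/P^{d+1}$ allowed values. If the given elements are uniform, $Q=Q^0+U$ is therefore exactly a level-$r$ perturbation of $Q^0$.

Suppose instead that they are LWE samples. Except with probability $2(n^2+d)e^{-d/2}=o(1)$, all the entries of $z$ and all the noise terms have modulus at most $d$. Lemma 4 then gives $\mathcal C(Q)\ge E(Q)\ge(1-12/d)\bar E$.

The test $\mathcal C(Q)\le(1-\epsilon)\bar E$ thus succeeds with probability $o(1)$ on LWE samples. With $Q^0$ hard-wired, the construction and the test form a circuit of size $n^{O(1)}=2^{o(d)}$. By Assumption 1, the test also succeeds with probability $o(1)$ on uniform elements. ∎

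**Remark 2.** If LWE is assumed hard only for circuits of polynomial size, the same proof applies whenever $r\ge n^a$ for some fixed $a>0$.

The next corollary combines the two sides.

**Corollary 1** (Threshold for certification). *Let Assumption 1 hold and let $Q$ be typical. There exist $\epsilon>0$ and a polynomial-time certifier with $\mathcal C(Q)\le(1-\epsilon)\bar E$ w.h.p. if and only if $q=O(\log n\log\log n)$.*

*Proof.* Sufficiency is Theorem 2. If $q/(\log n\log\log n)$ is unbounded, apply Theorem 3 along a subsequence on which it tends to infinity. ∎

One might hope to avoid the obstruction by analyzing whole trajectories instead of $\Omega$. This fails even for almost perfectly conditioned problems.

**Corollary 2** (Accuracy that cannot be certified). *Consider mode (N) with $\log n\log\log n\ll q\ll n$. Let $Q$ be typical with $Q^0=\lceil\sqrt{nq}\,\rceil I$, and let $\rho$ be the largest element of $\mathbb F$ not exceeding $1/L$. Then:*

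*(i) W.h.p., $L/\sigma=1+o(1)$ and $\Delta=O(2^{-q}\sqrt n)$.*

*(ii) Under Assumption 1, any polynomial-time procedure that always returns a valid bound $\Delta'\ge\Delta$ has $\Delta'\ge(\frac12-o(1))\,2^{-q}n/\sqrt q$ w.h.p.*

*Proof.* A symmetric matrix with independent, centered, uniformly bounded entries on and above the diagonal has norm $O(\sqrt n)$ w.h.p. (Vershynin, 2018, Corollary 4.4.8). Also $\|\mathbb EU\|=n2^{-q-1}\to0$. Hence $\sigma$, $L$ and $1/\rho$ all equal $(1+o(1))\sqrt{nq}$ w.h.p. By Lemma 1, $\Delta\le2^{-q}(E(Q)+\sqrt n/\rho)/\sigma$, and Theorem 1 gives *(i)*.

For *(ii)*, compute a rational $L'\in[L,(1+1/n)L]$. Return $2^qL'\Delta'$ if $\sigma>0$, $\rho>0$ and $\Delta'<1$, and return $\bar E$ otherwise. By Lemma 1*(ii)* this is a certifier. Theorem 3 shows that w.h.p. either $\Delta'\ge1$ or $2^qL'\Delta'\ge(\frac12-o(1))n^{3/2}$. Both alternatives imply the claim. ∎

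## 5. Numerical case study

We compare Theorem 1 with the MPC example of Krupa et al. (2023), using only their published figures. That Hessian is small and is not random, so the comparison is an illustration and not a consequence of the theorem.

The example has $n=4$, $q=21$ and $\rho\approx1/4.9645$. We read its arithmetic as mode (T), in line with the per-product bound $2^{-q}$ used there. Its box $[-0.5,0.5]^4$ contains every residue modulo $M$, which suffices for Lemma 1*(i)* in this mode.

The standard bound is $2^{-q}(\rho\bar E+\sqrt n)=1.722\cdot10^{-6}$. Replacing $\bar E$ by the formula of Theorem 1 gives $1.715\cdot10^{-6}$. The value obtained there by SAT solving, in $8738.8$ s, is $1.711\cdot10^{-6}$. Both the formula and the solver put the gain below one percent.

Table 1 shows how the formula changes with the dimension. Substantial gains appear only when $n$ is comparable to $q$ or larger.

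| $n$ | 4 | 16 | 64 | 256 | 1024 |
|---|---|---|---|---|---|
| Mode (T) | 0.99 | 0.85 | 0.69 | 0.60 | 0.55 |
| Mode (N) | 0.98 | 0.70 | 0.38 | 0.19 | 0.10 |

*Table 1: The ratio $(\mu+\theta(\beta))/(\mu+\frac12)$ between the formula of Theorem 1 and the standard bound, for $q=21$.*

## 6. Conclusions

For typical dense Hessians, the ratio between the exact and the standard round-off bound is asymptotically an explicit function of $q/n$. Under Assumption 1, an improvement can be certified in polynomial time exactly when $q=O(\log n\log\log n)$. For $\log n\log\log n\ll q\ll n$ and rounding to nearest, the PGM can be more accurate than any efficient certificate shows, by a factor of order $\sqrt{n/q}$.

The impossibility results are conditional, whereas Theorems 1 and 2 are not. Algorithm 1 serves to locate the threshold and is not practical as stated. In mode (N) it certifies $o(n^{3/2})$, and we do not know whether the true order $n\sqrt q$ can be certified throughout the tractable range. Sparse and structured Hessians also remain to be studied.

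## Appendix A. Proofs and auxiliary lemmas

We use three standard inequalities.

- **Bounded differences** (McDiarmid, 1989). If changing the $i$th of several independent variables changes $F$ by at most $c_i$, then $\Pr[F-\mathbb EF\ge z]\le\exp(-2z^2/\sum_ic_i^2)$ for $z\geq 0$. The same holds for the lower tail.
- **Hoeffding's inequality.** An average of $N$ independent complex numbers of modulus $1$ deviates from its mean by $z$ or more with probability at most $4e^{-Nz^2/4}$. This follows from the first inequality, applied to the real and imaginary parts.
- **Matrix Bernstein inequality** (Tropp, 2012, Theorem 1.6). Let $Y_i$ be independent centered $N\times N$ matrices with $\|Y_i\|\le R$. If $\|\sum_i\mathbb EY_iY_i^\top\|$ and $\|\sum_i\mathbb EY_i^\top Y_i\|$ are at most $V$, then $\Pr[\|\sum_iY_i\|\ge z]\le2N\exp(-z^2/(2V+2Rz/3))$.

The proof of Theorem 1 needs two lemmas on a single column of a typical $Q$. Call a unit vector $y\in\mathbb R^n$ *admissible* if $y\ge0$ in mode (T); in mode (N) every unit vector is admissible. Define
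$$Z_j(y)\doteq\max_{s\in\mathbb Z}\langle y,v_j(s)-\mu\mathbf 1\rangle.$$

**Lemma 5.** *For every admissible $y$, $\mathbb EZ_j(y)\le\sqrt n\,\theta(\beta)+\frac12$.*

*Proof.* In mode (T), let $\varphi\doteq\psi-\frac12$. In mode (N), let $\varphi$ equal $\psi$, except that it vanishes on $\frac12+\mathbb Z$. In both cases $\varphi$ has period $1$.

For fixed $s$, the number $Q_{ij}s$ is uniform modulo $1$ on the multiples of $1/N_s$, where $N_s\doteq M/\gcd(s,M)$. In mode (T), $\varphi(Q_{ij}s)$ is therefore stochastically dominated by $X$. In mode (N), it is distributed as the conditional expectation of $X$ given the nearest multiple of $1/N_s$ modulo $1$, so Jensen's inequality applies. In either mode, for $\lambda>0$,
$$\mathbb E\exp\big(\lambda\sqrt n\,y_i\varphi(Q_{ij}s)\big)\le\exp\Lambda(\lambda\sqrt n\,y_i).$$

The product formula for $\sinh$ gives $\Lambda(\lambda)=\sum_{k\ge1}\ln(1+\lambda^2/(2\pi k)^2)$, which is concave in $\lambda^2$. Hence $\sum_i\Lambda(\lambda\sqrt n\,y_i)\le n\Lambda(\lambda)$. Bounding the maximum over the $M$ residues of $s$ by a sum of exponentials, we obtain
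$$\mathbb E\max_s\sum_iy_i\varphi(Q_{ij}s)\le\min_{\lambda>0}\frac{\ln M+n\Lambda(\lambda)}{\lambda\sqrt n}=\sqrt n\,\theta(\beta).$$

In mode (N) we must add the contribution of $\tau\doteq\psi-\varphi$, which equals $\pm\frac12$ on $\pm\frac12+2\mathbb Z$ and vanishes elsewhere. If $s=2^\nu w$ with $w$ odd, then $\tau(Q_{ij}s)=\pm\tau(2^\nu Q_{ij})$, with a sign that depends only on $w$ modulo $4$. The contribution is thus at most $\max_{\nu\ge0}|Y_\nu|$, where $Y_\nu\doteq\sum_iy_i\tau(2^\nu Q_{ij})$.

The terms of $Y_\nu$ are independent and centered. For each $i$, at most one $\nu$ gives a nonzero term. Therefore $\sum_\nu\mathbb EY_\nu^2\le\frac14$, and $\mathbb E\max_\nu|Y_\nu|\le\frac12$. ∎

**Lemma 6.** *As $n,q\to\infty$, $\mathbb EZ_j(\mathbf 1/\sqrt n)\ge\sqrt n\,\big((1-o(1))\theta(\beta)-\mu/M\big)$.*

*Proof.* For odd $s$, let $X_{is}\doteq\psi(Q_{ij}s)-\mu+\mu/M$ and $S_s\doteq\sum_iX_{is}$. The $X_{is}$ are centered, lie in $[-\frac12,\frac12]$, and are independent over $i$. Their law does not depend on $s$ and converges to that of $X$. It suffices to find a set $T$ of odd integers with $\mathbb E\max_{s\in T}S_s\ge(1-o(1))n\theta(\beta)$.

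*Choice of $T$.* Call odd $s,s'\in(0,M)$ *resonant* if $hs+h's'\equiv0\pmod M$ for some integers $(h,h')\ne(0,0)$ with $|h|,|h'|\le q$. For fixed $s,h,h'$, there is no solution $s'$ if $h'=0$, and there are at most $\gcd(h',M)\le q$ otherwise. A greedy choice gives a set $T$ with no resonant pair of distinct elements and
$$|T|\ge\frac{M}{2q(2q+1)^2}=e^{(1-o(1))n\beta}.$$

For distinct $s,s'\in T$, the law of $(Q_{ij}s,Q_{ij}s')$ modulo $1$ has zero Fourier coefficients at all nonzero frequencies in $[-q,q]^2$. By Weyl's criterion, it converges to the uniform law on the torus along any sequence of such pairs. Away from its jumps, $\psi$ is a continuous function of its argument modulo $1$. Hence $(X_{is},X_{is'})$ converges in law to two independent copies of $X$.

Let $\Lambda_1$ and $\Lambda_2$ be the cumulant generating functions of $X_{is}$ and $X_{is}+X_{is'}$. These variables are uniformly bounded, so $\Lambda_1''\to\Lambda''>0$ and $\Lambda_2''\to2\Lambda''$ uniformly on bounded sets. All three functions vanish at $0$ together with their first derivatives. Integrating gives
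$$\Lambda_1=(1+o(1))\Lambda,\qquad\Lambda_1'=(1+o(1))\Lambda',\qquad\Lambda_2=(2+o(1))\Lambda,\tag{3}$$
uniformly on bounded subsets of $(0,\infty)$ and over the pairs.

*Second moment.* Fix $\beta_0>0$. Let $\beta'\doteq\min\{\beta,\beta_0\}$ and $R\doteq n\beta'$, so that $R\to\infty$. Let $\lambda$ be the minimizer in (1) for $\beta'$. Then $\lambda$ is bounded, and $n\lambda^2$, $n\Lambda(\lambda)$, $n\lambda\Lambda'(\lambda)$ and $n\theta(\beta')^2$ are all of exact order $R$. Set $a\doteq n\Lambda_1'(\lambda)-\sqrt n$.

Under the measure with density $e^{\lambda S_s-n\Lambda_1(\lambda)}$, the sum $S_s$ has mean $n\Lambda_1'(\lambda)$ and variance at most $n/4$. It then lies in $[a,a+2\sqrt n]$ with probability at least $\frac34$. By (3),
$$p_1\doteq\Pr[S_s\ge a]\ge\tfrac34\,e^{n\Lambda_1(\lambda)-\lambda(a+2\sqrt n)}=e^{-R+o(R)}.$$
For distinct $s,s'\in T$, Markov's inequality and (3) give
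$$p_2\doteq\max_{s\ne s'}\Pr[S_s\ge a,\ S_{s'}\ge a]\le\max_{s\ne s'}e^{n\Lambda_2(\lambda)-2\lambda a}=e^{-2R+o(R)}.$$
Let $F\doteq\max_{s\in T}S_s$. Since $|T|\ge e^{R-o(R)}$, the second moment inequality yields
$$\Pr[F\ge a]\ge\Big(\frac1{|T|p_1}+\frac{p_2}{p_1^2}\Big)^{-1}\ge e^{-o(R)}.$$

*Concentration.* Changing one entry of the column changes $F$ by at most $1$, so $\Pr[F\ge\mathbb EF+z]\le e^{-2z^2/n}$. Comparing the last two bounds gives
$$\mathbb EF\ge a-o(\sqrt{nR})=(1-o(1))\,n\theta(\beta').$$
Finally, $\theta(\beta')\ge2\theta(\beta_0)\theta(\beta)$, and $2\theta(\beta_0)\to1$ as $\beta_0\to\infty$. ∎

**Proof of Theorem 1.** For a unit vector $y$, the maximization over $t$ separates by columns:
$$\max_t\langle y,e(t)\rangle=\mu n\langle y,\mathbf 1\rangle+H(y),\qquad H(y)\doteq\sum_jZ_j(y).\tag{4}$$
Changing $Q_{ij}=Q_{ji}$ changes $H(y)$ by at most $|y_i|+|y_j|$ if $i<j$, and by at most $|y_i|$ if $i=j$. The squares of these bounds sum to at most $2n$, so
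$$\Pr\big[|H(y)-\mathbb EH(y)|\ge z\big]\le2e^{-z^2/n}.\tag{5}$$
Moreover, $\sqrt n\,\theta(\beta)$ has order $\sqrt{\min\{n,q\}}$, which tends to infinity. Terms of order $n$ are therefore negligible compared with $n^{3/2}\theta(\beta)$.

For the lower bound, take $y=\mathbf 1/\sqrt n$ and $z=n$. By (4), (5) and Lemma 6, with probability at least $1-2e^{-n}$,
$$E(Q)\ge n^{3/2}\big(\mu-\mu/M+(1-o(1))\theta(\beta)\big)-n.$$

For the upper bound, fix $\epsilon\in(0,1)$ and let $\mathcal Y$ be a maximal $\epsilon$-separated set of admissible vectors. A volume comparison gives $|\mathcal Y|\le(3/\epsilon)^n$. The direction of any nonzero $e(t)$ is admissible, so some $y\in\mathcal Y$ satisfies $\langle y,e(t)\rangle\ge(1-\epsilon^2/2)\|e(t)\|$. Apply (5) to every $y\in\mathcal Y$ with $z=n\sqrt{1+\ln(3/\epsilon)}$. By (4) and Lemma 5, with probability at least $1-2e^{-n}$,
$$(1-\epsilon^2/2)\,E(Q)\le n^{3/2}(\mu+\theta(\beta))+\frac n2+n\sqrt{1+\ln(3/\epsilon)}.$$
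Since $\epsilon$ is arbitrary, the limit follows. Claims *(i)* and *(ii)* follow from the behavior of $\theta$ at infinity and at zero. ∎

**Proof of Theorem 2.** Since $q=O(\log n\log\log n)$, we have $B=n^{O(1)}$ and $m=O(1)$. Every list has at most $n^mD^K=n^{m+o(1)}$ entries, so the running time is polynomial.

Fix a level $k$ at which Step 3 succeeds, and a character $\chi$. Let $\phi$ be the unit vector with entries $\chi(a_u)/\sqrt{|\mathcal L_k|}$, and let $w_C\doteq|\mathcal L_k|^{-1}\sum_{u\in C}\chi(a_u)$. By construction and the Cauchy–Schwarz inequality,
$$\phi^*W\phi=\widehat{\mathcal L}_{k+1}(\chi),\qquad\phi^*J\phi=\sum_C\frac{|w_C|^2}{p_C}\ge|\widehat{\mathcal L}_k(\chi)|^2.\tag{6}$$

*Claim (i).* Suppose that the algorithm passes. Let $\chi$ be a nontrivial character of $G$, and let $k<K$ be the last index for which $\chi$ is nontrivial on $G_k$. Then $\chi$ is constant on each coset of $G_{k+1}$ in $G_k$, and these constants sum to zero. Step 3 gives $|\widehat{\mathcal L}_k(\chi)|\le\eta$.

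Step 5 and (6) give $|\widehat{\mathcal L}_h(\chi)|^2\le|\widehat{\mathcal L}_{h+1}(\chi)|+\eta$ for all $h<K$. By induction on $i$, it follows that $|\widehat{\mathcal L}_{k-i}(\chi)|\le2\eta^{2^{-i}}$ for $0\le i\le k$. Therefore
$$|\widehat{\mathcal S}(\chi)|^m=|\widehat{\mathcal L}_0(\chi)|\le2\eta^{2^{-K}}\le2^{\,1-(\log_2n)^{1/4}}\le\delta^m.$$

*Claim (ii).* There are fewer than $n^2$ lists, each with $K$ levels. It suffices to show that each failure below has probability smaller than every inverse polynomial in $n$.

The list $\mathcal S_{jl}$ consists of $n-2$ independent uniform elements of $G$. By Hoeffding's inequality, its bias exceeds $n^{-1/3}$ with probability at most $4|G|e^{-n^{1/3}/8}$, where $\ln|G|=O(\log n\log\log n)$. Outside this event, $\mathcal L_0$ has bias at most $\gamma$.

Assume inductively that $\mathcal L_k$ has bias at most $\gamma$ as a list in $G_k$. The indicator of a coset $C$ is $B_k^{-1}\sum_\omega\overline{\omega(C)}\,\omega$, where $\omega$ ranges over the $B_k$ characters of $G_k$ that are trivial on $G_{k+1}$. This has two consequences. First, $|p_C-1/B_k|\le\gamma\le\eta/B_k$, so Step 3 succeeds. Second, if $\chi$ is nontrivial on $G_{k+1}$, then every $\chi\omega$ is nontrivial, so $|w_C|\le\gamma$ and
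$$\phi^*J\phi\le2B^2\gamma^2\le\gamma/2.$$

Given $\mathcal L_k$, the number $\widehat{\mathcal L}_{k+1}(\chi)$ is an average of at least $(n-2)^m\ge\gamma^{-3}/2$ independent terms, and its mean is $\phi^*J\phi$. Every character of $G_{k+1}$ extends to $G_k$. By Hoeffding's inequality, $\mathcal L_{k+1}$ has bias at most $\gamma$ in $G_{k+1}$, except with probability $4|G|e^{-1/(32\gamma)}\le4|G|e^{-n/8}$. This completes the induction.

For Step 5, let $\mathbf e_u$ denote the standard basis vectors. The matrix $W-J$ is the sum, over all draws $(u,u')$, of the independent centered matrices $Y=D^{-1}\mathbf e_u(\mathbf e_{u'}-J\mathbf e_u)^\top$. These satisfy
$$\|Y\|\le D^{-1},\qquad YY^\top\preceq D^{-2}\mathbf e_u\mathbf e_u^\top,\qquad\mathbb EY^\top Y\preceq D^{-2}\,\mathbb E\,\mathbf e_{u'}\mathbf e_{u'}^\top.$$
Both variance sums are thus at most $D^{-1}I$. By the matrix Bernstein inequality, Step 5 fails with probability at most $2|\mathcal L_k|e^{-D\eta^2/3}=n^{O(1)}e^{-1/(3\eta)}$. This is small enough because $1/\eta\gg\log n$.

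*The certifier.* Run Algorithm 1 on every $\mathcal S_{jl}$. If all runs pass, return an integer that exceeds $n^{3/2}(\mu^2+16q^2\delta+3/n)^{1/2}$ by at most $2$. Otherwise, or if $n$ is too small for the parameters to be defined, return $\bar E$. By *(i)* and Lemma 3, the output is always valid. By *(ii)* and $q^2\delta\to0$, it equals $(\mu+o(1))n^{3/2}$ w.h.p. ∎
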